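\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\bar{\epsilon}}

\begin{document}

\title{The Exact Breakdown Point of the Benign Landscape in\\ Non-negative Rank-1 Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
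In non-negative rank-1 robust principal component analysis, a positive vector is estimated from incomplete and corrupted entries of its outer product by minimizing a non-convex $\ell_1$ loss. Fattahi and Sojoudi stated that this loss has no spurious local minimum when the correct entries per row outnumber the corrupted ones by a factor of order $\kappa^4$, where $\kappa$ is the ratio of the largest to the smallest entry of the vector. We determine how much adversarial corruption the landscape can withstand. When at most a fraction $\alpha$ of each row is corrupted and at most a fraction $\rho$ is missing, we find the exact boundary in $(\alpha,\rho,\kappa)$. On one side, every instance has a benign landscape. On the other, we construct instances with a strict spurious local minimum that no penalty on large entries can remove. Consequently, 1) with no missing entries, the critical value of $\alpha$ is $(\kappa+1/\kappa)^{-2}$; 2) for every fixed $0<\rho<1/2$, it is of order $\kappa^{-4}$, so the exponent four cannot be lowered; and 3) it vanishes at $\rho=1/2$, so the stated guarantee is false without a further hypothesis. We supply a spectral hypothesis that repairs it on arbitrary measurement graphs and is optimal up to a constant factor. Finally, we show that the boundary for a benign landscape at condition number $\kappa$ is the boundary for local optimality of the true vector at condition number $\kappa^2$.
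\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) asks for the low-rank part of a matrix in which some entries are missing and others have been replaced by arbitrary numbers~\cite{candes}. In its non-negative rank-1 version, one observes
\begin{equation}
X=\bu^*{\bv^*}^\top+S\in\mathbb{R}^{m\times n},\qquad \bu^*,\bv^*>0,\quad m\le n,
\end{equation}
on an index set $\Omega$. This set splits into the good measurements $G$, where $S_{ij}=0$, and the bad measurements $B$, where $S_{ij}\neq0$. The model describes, for example, the static background of a video~\cite{fs} and the reliabilities of workers in crowdsourcing~\cite{mo}. In the symmetric case, $\bu^*=\bv^*$ and both $\Omega$ and $S$ are symmetric.

Scale the data so that $1$ is a known upper bound on the entries of the true components. Fattahi and Sojoudi~\cite{fs} proposed to apply local search to
\begin{equation}\tag{SN-RPCA}\label{sn}
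\min_{\bu\geq0}\ \underbrace{\sum_{(i,j)\in\Omega}|u_iu_j-X_{ij}|}_{f(\bu)}+R(\bu),\qquad R(\bu)=\lambda\sum_i\max\{u_i-1,0\}^4,
\end{equation}
and to its asymmetric counterpart
\begin{equation}\tag{AN-RPCA}\label{an}
\min_{\bu,\bv\geq0}\ \sum_{(i,j)\in\Omega}|u_iv_j-X_{ij}|+R(\bu)+R(\bv).
\end{equation}
To the latter they also add a balancing term, proportional to $|\bu^\top\bu-\bv^\top\bv|$, which fixes the scale of the factors.

Let $\delta(G)$ be the smallest number of good entries in a row, and let $\Delta(B)$ be the largest number of bad entries in a row. Suppose that $u^*_{\max}=1$, that $u^*_{\min}=1/\kappa$, and that every measurement exceeds $c/\kappa^2$ for some $c\in(0,1]$. The deterministic guarantee~\cite[Theorem 8]{fs}\footnote{All references to~\cite{fs} are to its arXiv version.} asserts that~\eqref{sn} with $\lambda=n/2$ has a \emph{benign landscape}, meaning that $\bu^*$ is its only local minimum, whenever the graph of $\Omega$ has no bipartite component and
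\begin{equation}\label{degree}
\delta(G)>\frac{48}{c^2}\,\kappa^4\,\Delta(B).
\end{equation}
The fourth power arises by comparing the largest and smallest conceivable values of $u_iu_j$ at a stationary point, and it is natural to suspect that it is an artifact. This raises the question studied here: \textit{How much corruption can the landscape withstand, and how does the answer depend on $\kappa$?}

\subsection{The Issue with Degree Conditions}

A small example shows that the answer cannot be given in terms of the degree ratio and $\kappa$ alone.

\begin{example}\label{ex}
Let $n=100$, $\bu^*=\one$, $H=\{1,\dots,50\}$ and $L=\{51,\dots,100\}$. The good measurements are all pairs between $H$ and $L$, together with the pair $\{51,52\}$. The bad measurements are the pairs $\{1,2\}$ and $\{3,4\}$, with value $2$. The graph of $G$ is connected and non-bipartite, and~\eqref{degree} holds with $\kappa=1$, $c=0.99$, $\delta(G)=50$ and $\Delta(B)=1$. Let $\bu(t)$ equal $t$ on $H$ and $1/t$ on $L$. For $1\le t\le\sqrt2$,
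\[
f(\bu(t))=4(2-t^2)+2(1-t^{-2}),\qquad R(\bu(t))=50\lambda(t-1)^4 .
\]
The right derivative of the objective at $t=1$ is $-4$. Hence $\bu^*$ is not even a local minimum.
\end{example}

The proof in~\cite{fs} raises the coordinates in a set $T_1$ and lowers those in a set $T_2$. Its lower bound on the resulting gain, denoted there by $f_G$, counts every good edge that meets $T_1\cup T_2$. However, an edge between $T_1$ and $T_2$ gains nothing to first order. This does not affect the noiseless results of~\cite{fs}. With noise, one has to compare good and bad edges across \emph{cuts}, with weights $u_iu_j$ that depend on the unknown stationary point. Our main technical step is to solve the resulting extremal problem exactly.

\section{Contributions}

Throughout, $\kappa>1$, $\alpha>0$, $\rho\ge0$ and $\alpha+\rho\le1$, and the entries of $\bu^*$ and $\bv^*$ lie in $[1/\kappa,1]$.

\begin{definition}
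An instance has \textbf{type $(\alpha,\rho,\kappa)$} if, in each row and each column, the fraction of entries that are bad is at most $\alpha$ and the fraction that are missing is at most $\rho$. The bad entries may take any real values.
\end{definition}

For $0<\ep<1$, define
\begin{equation}
\sigma=\alpha+\rho,\qquad g=2\alpha+\rho,\qquad \tau=\frac{\ep}{1+\ep},\qquad \bep=1-\ep,
\end{equation}
\begin{equation}\label{gamma}
Q_\ep(s)=s(s-g)+\ep^2(1-s)(1-s-g),\qquad \Gamma_\ep=\Gamma_\ep(\alpha,\rho)=Q_\ep(\max\{\sigma,\tau\}).
\end{equation}

\begin{theorem}[Informal, Exact Threshold]\label{inf1}
If $\Gamma_{1/\kappa^2}>0$ and $\lambda/n$ is large enough, then every instance of type $(\alpha,\rho,\kappa)$ has a benign landscape. If $\Gamma_{1/\kappa^2}<0$, then some instance of this type has a strict spurious local minimum for every non-negative regularizer that vanishes on $[0,1]^n$, although $\bu^*$ is the unique minimizer of $f$ over that box.
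\end{theorem}

Written out, the condition $\Gamma_{1/\kappa^2}>0$ reads
\begin{equation}\label{explicit}
\begin{cases}
2\alpha+\rho<\dfrac{2\kappa^2}{(1+\kappa^2)^2} & \text{if } \alpha+\rho\le\dfrac{1}{1+\kappa^2},\\[3mm]
\kappa^4\alpha(\alpha+\rho)<(1-\alpha-\rho)(1-3\alpha-2\rho) & \text{otherwise.}
\end{cases}
\end{equation}
The critical value of $\alpha$ therefore behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
Missing fraction & Critical $\alpha$ & Meaning for~\eqref{degree}\\
\hline
$\rho=0$ & $(\kappa+1/\kappa)^{-2}$ & $\kappa^4$ improves to $\kappa^2$ and no further\\
$0<\rho<\frac12$ fixed, $\kappa\to\infty$ & $(1+o(1))\frac{(1-\rho)(1-2\rho)}{\rho\,\kappa^4}$ & $\kappa^4$ cannot be improved\\
$\rho\ge\frac12$ & $0$ & no degree ratio suffices\\
\hline
\end{tabular}
\end{center}

Once half of the entries may be missing, their location matters. Our second result covers arbitrary, possibly very sparse, measurement graphs. Let $\mu(\Omega)$ be the second largest absolute value of an eigenvalue of the random walk on the graph of $\Omega$, counted with multiplicity.

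\begin{theorem}[Informal, General Graphs]\label{inf2}
Over all graphs with $\mu(\Omega)\le\mu<1$, the largest fraction of the observed entries in each row that can be corrupted while~\eqref{sn} remains benign is, up to universal constants,
\[
\frac{1-\mu}{\kappa^2+\mu\kappa^4}.
\]
\end{theorem}

Neither guarantee involves the constant $c$. The formal statements appear in Sections~\ref{sec:base} and~\ref{sec:sparse}. Section~\ref{sec:gap} shows that local optimality of $\bu^*$ is governed by $\Gamma_{1/\kappa}$ in place of $\Gamma_{1/\kappa^2}$.

\section{Related Work}

\subsection{Non-smooth Landscapes and Counterexamples}

\noindent{\bf The $\ell_1$ landscape:} The noiseless, fully observed rank-1 loss is analyzed in~\cite{josz,jl}, and convergence of the sub-gradient method for it is proved in~\cite{cll}. For general rank and randomly located corruptions, Gong, Lai and Ma~\cite{glm} show that the true factors are sharp local minima when the rank is known, and Ma and Fattahi~\cite{mf} show that local optimality can fail when it is overestimated. The last two works concern the neighborhood of the truth. They do not locate the corruption level at which other local minima appear.

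\vspace{2mm}
\noindent{\bf Sharp limits:} For smooth rank-1 matrix sensing, a counterexample~\cite{zjsl} and a matching guarantee~\cite{zsl} identify $1/2$ as the critical restricted isometry constant. Theorem~\ref{inf1} is an analog for~\eqref{sn}. Zhang~\cite{zhang} shows that non-negativity constraints can create spurious minima of a smooth loss on the boundary of the orthant. The minima constructed here are strictly positive and are caused by the outliers.

\subsection{Comparison to the Existing Deterministic Results}

Bounds on the numbers of corrupted and missing entries per row are a standard model for convex RPCA~\cite{cspw,cjsc}. Ma and Olshevsky~\cite{mo} give a necessary and sufficient graph condition for a filtering algorithm to complete a positive rank-1 matrix with corrupted rows and columns. These results do not address the landscape of~\eqref{sn}, for which we know of no deterministic result with outliers beyond~\cite{fs}.

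Several ideas below are borrowed. Obtaining a descent direction by sorting the ratios $u_i/u_i^*$ comes from~\cite{josz,fs}. Terbeck and Davies~\cite{td} characterize the outlier patterns that an $\ell_1$ fit identifies in an \emph{additive} two-way table; that convex problem corresponds to our cuts with all weights equal. One case of our extremal problem amounts to the Kantorovich inequality, which explains the constant $(\kappa+1/\kappa)^{-2}$. In the symmetric case, the unweighted cuts are those in Trevisan's bipartiteness ratio~\cite{trevisan}, and we use the easy direction of its relation to the smallest eigenvalue.

\section{Preliminaries}

Following~\cite{fs}, a feasible point is \textbf{D-min-stationary} if the directional derivative of the objective is non-negative in every feasible direction. Every local minimum has this property. If $|G|>|B|$, then the origin is not a local minimum, because
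\begin{equation}\label{origin}
f(t\one)-f(0)\le t^2(|B|-|G|)<0\qquad\text{for }0<t\le1/\kappa .
\end{equation}
The same estimate applies to~\eqref{an}.

The \textbf{pattern matrix} $M$ equals $1$ on $G$, $-1$ on $B$, and $0$ outside $\Omega$. Given a set $I$ of rows and a set $J$ of columns, the associated \textbf{cut} is
\[
C(I,J)=(I\times J)\cup(I^c\times J^c).
\]
A \textbf{sign matrix} at $(\bu,\bv)$ is a matrix $Z$ with entries in $[-1,1]$ that vanishes outside $\Omega$ and equals the sign of $u_iv_j-X_{ij}$ wherever this residual is observed and nonzero. We call $(\bu,\bv)\ge0$ \textbf{weakly stationary} if some sign matrix satisfies
\begin{equation}\label{weak}
(u_i-u_i^*)(Z\bv)_i\le0\quad\text{and}\quad(v_j-v_j^*)(Z^\top\bu)_j\le0\qquad\text{for all }i,j.
\end{equation}
In the symmetric case, $\bu$ is identified with the pair $(\bu,\bu)$.

\begin{lemma}\label{l:stat}
The following statements hold:
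\begin{itemize}
\item[1.] Every D-min-stationary point of~\eqref{sn}, of~\eqref{an}, or of $f$ over a box containing $\bu^*$ is weakly stationary.
\item[2.] If $b>1$ and $\lambda\ge nb/(2(b-1)^3)$, then the entries of every D-min-stationary point of~\eqref{sn} or~\eqref{an} are at most $b$. For $\lambda\ge n/2$, one can take $b=7/3$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{a:stat}.
\end{proof}

The next lemma turns stationarity into statements about $M$, eliminating the corrupted values.

\begin{lemma}\label{l:sign}
Let $(\bu,\bv)$ be weakly stationary with entries at most $b$, where $b\ge1$.
\begin{itemize}
\item[1.] If $u_i<1/(b\kappa^2)$, then $(M\bv)_i\le0$. The analogous statement holds for columns.
\item[2.] If $\bu,\bv>0$ and $\bu\bv^\top\ne\bu^*{\bv^*}^\top$, then some non-empty cut satisfies $\sum_{C(I,J)}M_{ij}u_iv_j\le0$. In the symmetric case, $I$ and $J^c$ can be chosen disjoint.
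\end{itemize}
\end{lemma}
\begin{proof}
In Statement 1, we have $u_i<u_i^*$ and $u_iv_j<\kappa^{-2}\le u_i^*v_j^*$ for all $j$. Thus $Z_{ij}\le-M_{ij}$ throughout row $i$, and $0\le(Z\bv)_i\le-(M\bv)_i$.

For Statement 2, put $x_i=u_i/u_i^*$ and $y_j=v_j^*/v_j$. These $m+n$ numbers are not all equal. Choose $t\neq1$ between the smallest and the largest of them and different from all of them. Let $I=\{i:x_i>t\}$ and $J=\{j:y_j<t\}$. The cut $C(I,J)$ is non-empty. A good residual has the sign of $x_i-y_j$, so $M\le Z$ on $I\times J$ and $M\le-Z$ on $I^c\times J^c$. Therefore,
\begin{align*}
\sum_{C(I,J)}M_{ij}u_iv_j&\le\sum_{I\times J}Z_{ij}u_iv_j-\sum_{I^c\times J^c}Z_{ij}u_iv_j\\
&=\sum_{i\in I}u_i(Z\bv)_i-\sum_{j\in J^c}v_j(Z^\top\bu)_j
=\sum_{j\in J}v_j(Z^\top\bu)_j-\sum_{i\in I^c}u_i(Z\bv)_i .
\end{align*}
By~\eqref{weak}, the first expression on the last line is non-positive if $t>1$, and the second is non-positive if $t<1$. In the symmetric case $y_i=1/x_i$, so we can choose $t>1$, which makes $I$ and $J^c$ disjoint.
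\end{proof}

\section{Base Case: Errors and Erasures}\label{sec:base}

\subsection{Deterministic Guarantee}

We begin with the positive half of Theorem~\ref{inf1}, since its lemmas are also used for the lower bound.

\begin{theorem}\label{t:upper}
Suppose that $\Gamma_{1/\kappa^2}>0$. Choose $b>1$ with $\Gamma_{1/(b\kappa)^2}>0$, which is possible by continuity, and let $\lambda\ge nb/(2(b-1)^3)$. Then the following statements hold for every instance of type $(\alpha,\rho,\kappa)$, in every dimension:
\begin{itemize}
\item[1.] The point $\bu^*$ is the unique global minimum and the only nonzero D-min-stationary point of~\eqref{sn};
\item[2.] Every nonzero D-min-stationary point of~\eqref{an} is a global minimum with $\bu\bv^\top=\bu^*{\bv^*}^\top$;
\item[3.] The origin is not a local minimum of either problem.
\end{itemize}
\end{theorem}

The proof requires three lemmas. The first collects elementary properties of $\Gamma_\ep$.

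\begin{lemma}\label{l:facts}
If $\Gamma_\ep\ge0$, then
\begin{equation}\label{slack}
g<1/2\qquad\text{and}\qquad\alpha<\ep(1-2\sigma).
\end{equation}
Moreover, $Q_\ep(s)\ge0$ for all $s\in[\sigma,1]$, and $\Gamma_{\ep'}>0$ for all $\ep'\in(\ep,1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:facts}.
\end{proof}

The second lemma is the core of the paper.

\begin{lemma}[Weighted cut inequality]\label{l:cut}
If $\Gamma_\ep>0$, then every instance of type $(\alpha,\rho,\kappa)$ satisfies
\[
\sum_{(i,j)\in C(I,J)}M_{ij}u_iv_j>0
\]
for all $\bu\in[\ep,1]^m$, all $\bv\in[\ep,1]^n$ and all non-empty cuts.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:cut}.
\end{proof}

The third keeps stationary points away from the boundary of the orthant without any lower bound on the corrupted values.

\begin{lemma}\label{l:floor}
Let $b\ge1$, and suppose that~\eqref{slack} holds with $\ep=(b\kappa)^{-2}$. In an instance of type $(\alpha,\rho,\kappa)$, every nonzero weakly stationary point with entries at most $b$ has all of its entries in $[\ep b,b]$.
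\end{lemma}
\begin{proof}
See Appendix~\ref{a:floor}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:upper}:}
Set $\ep=(b\kappa)^{-2}$. Lemma~\ref{l:facts} gives~\eqref{slack}. In particular $|G|>|B|$, so Statement 3 follows from~\eqref{origin}. By Lemmas~\ref{l:stat} and~\ref{l:floor}, a nonzero D-min-stationary point $(\bu,\bv)$ has entries in $[\ep b,b]$. Lemma~\ref{l:cut}, applied to $(\bu/b,\bv/b)$, and Lemma~\ref{l:sign} then force $\bu\bv^\top=\bu^*{\bv^*}^\top$.

Both objectives are coercive, so they have global minima, which are nonzero and D-min-stationary. This proves Statement 1. Along the curve $(t\bu^*,\bv^*/t)$, the loss is constant and the regularizer has a nonzero derivative wherever it is positive. Hence all nonzero D-min-stationary points of~\eqref{an} have the same value, which proves Statement 2.\hfill$\blacksquare$

\subsection{The Emergence of Spurious Local Minima}

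\begin{theorem}\label{t:lower}
Suppose that $\Gamma_{1/\kappa^2}<0$. For every sufficiently large $n$, there are a symmetric instance of type $(\alpha,\rho,\kappa)$ and a point $\bar\bu\in(0,1]^n\setminus\{\bu^*\}$ such that:
\begin{itemize}
\item[1.] $u^*_{\max}=1$, $u^*_{\min}=1/\kappa$, all measurements lie in $[\kappa^{-4},1]$, the graph of $\Omega$ is regular, and $\delta(G)>n/2$;
\item[2.] The point $\bu^*$ is the unique minimizer of $f$ over $[0,1]^n$;
\item[3.] For every function $\tilde R\ge0$ that vanishes on $[0,1]^n$, the point $\bar\bu$ is a strict spurious local minimum of $f+\tilde R$;
\item[4.] The point $(\bar\bu,\bar\bu)$ is a spurious local minimum of~\eqref{an}, with or without the balancing term.
\end{itemize}
\end{theorem}

Statement 2 distinguishes these instances from Example~\ref{ex}: minimizing the loss over the box recovers $\bu^*$, and only local search can go wrong. To prove it, we need a comparison between distant points.

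\begin{lemma}\label{l:mid}
Consider a symmetric instance of type $(\alpha,\rho,\kappa)$ with $\Gamma_\ep>0$. If $\bu\ne\bu^*$ and the midpoint $\bw=(\bu+\bu^*)/2$ satisfies $w_{\min}\ge\ep w_{\max}>0$, then $f(\bu)>f(\bu^*)$.
\end{lemma}
\begin{proof}
With $y_i=(u_i-u_i^*)/w_i$, we have $u_iu_j-u_i^*u_j^*=w_iw_j(y_i+y_j)$. Let $C_t$ be the cut with $I=\{i:y_i>t\}$ and $J=\{j:-y_j\le t\}$. The set of $t\in\mathbb{R}$ with $(i,j)\in C_t$ is an interval of length $|y_i+y_j|$. The triangle inequality on the bad entries gives
\[
f(\bu)-f(\bu^*)\ge\sum_{i,j}M_{ij}w_iw_j|y_i+y_j|=\int_{\mathbb{R}}\ \sum_{(i,j)\in C_t}M_{ij}w_iw_j\,dt .
\]
Since $\by\ne0$, the cut $C_t$ is non-empty for an interval of values of $t$. Lemma~\ref{l:cut} shows that the integral is positive.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:lower}:}
Set $\ep=\kappa^{-2}$ and $\ep'=(\kappa^{-1}+\kappa^{-2})/2>\ep$.

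\vspace{1mm}
\noindent\emph{Step 1: Moving close to the boundary.} The continuous function $t\mapsto\Gamma_\ep(t\alpha,t\rho)$ is positive at $0$ and negative at $1$. Apply Lemma~\ref{l:facts} at its largest zero in $(0,1)$, and replace $(\alpha,\rho)$ by $(t\alpha,t\rho)$ for a slightly larger $t$. This only shrinks the class of instances. We may thus assume that
\[
\Gamma_\ep<0,\qquad\Gamma_{\ep'}>0,\qquad\text{and~\eqref{slack} holds.}
\]
Let $s=\max\{\sigma,\tau\}$. Then $s<1/2$, $\ep(1-s)\le s$, $1-s-g>0$ and $Q_\ep(s)<0$.

\vspace{1mm}
\noindent\emph{Step 2: The instance.} Let $H$ consist of the first $\lceil sn\rceil$ indices and $L$ of the others. Put $k=\lfloor\alpha n\rfloor$ and $k'=\lfloor\rho n\rfloor$. For large $n$, we have $k\geq1$ and $k+k'\le|H|\le|L|$. All pairs between $H$ and $L$ are good. Identify each class with a cyclic group, and declare a pair $(i,j)$ within that class
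\[
\text{bad if } i+j\in\{0,\dots,k-1\},\qquad\text{missing if } i+j\in\{k,\dots,k+k'-1\},\qquad\text{good otherwise.}
\]
This pattern is symmetric, with $k$ bad and $k'$ missing entries in each row. Set $u_n^*=1$ and $u_i^*=1/\kappa$ for $i<n$, and define
\[
\bar u_i=\begin{cases}\kappa u_i^*&i\in H,\\ u_i^*/\kappa&i\in L,\end{cases}\qquad\qquad X_{ij}=\bar u_i\bar u_j\quad\text{for }(i,j)\in B.
\]
Thus $\bar\bu$ equals $1$ on $H$ and $\ep$ on $L\setminus\{n\}$. Statement 1 is immediate. The residuals at $\bar\bu$ vanish on $B$ and between the two classes. They are positive on the good pairs within $H$ and negative on the good pairs within $L$.

\vspace{1mm}
\noindent\emph{Step 3: A certificate.} Define a symmetric matrix $Z$, supported on $\Omega$, as follows. On $L\times L$, let $Z=-M$. For $i\in H$ and $j\in L$, let $Z_{ij}=\zeta_j$. On $H\times H$, let $Z$ equal $1$ on the good pairs and $\zeta$ on the bad pairs. Here
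\[
\zeta_j=\frac1{|H|}\sum_{l\in L}M_{jl}\bar u_l,\qquad \zeta=-\frac1k\Big(|H|-k-k'+\sum_{j\in L}\zeta_j\bar u_j\Big),
\]
so that $Z\bar\bu=0$. As $n\to\infty$, uniformly in $j$,
\begin{equation}\label{limits}
\zeta_j\to\frac{\ep(1-s-g)}{s},\qquad
\zeta\to-\frac1\alpha\Big(s-\sigma+\frac{\ep^2(1-s)(1-s-g)}{s}\Big)=-1-\frac{Q_\ep(s)}{\alpha s}.
\end{equation}
By Step 1, the first limit lies in $(0,1)$ and the second in $(-1,0)$. For large $n$, therefore, $Z$ is a sign matrix at $\bar\bu$. Moreover, $|Z_{ij}|<1$ on the set $E$ formed by the pairs between the classes and the bad pairs within $H$.

\vspace{1mm}
\noindent\emph{Step 4: Local minimality.} Subtracting $\langle Z,\bd\bar\bu^\top+\bar\bu\bd^\top\rangle=0$ from the directional derivative gives
\begin{equation}\label{sharp}
f'(\bar\bu,\bd)\ge\sum_{(i,j)\in E}(1-|Z_{ij}|)\,|d_i\bar u_j+\bar u_id_j| .
\end{equation}
If the right side vanishes, then $d_i/\bar u_i$ equals some constant on $H$ and its negative on $L$. A bad pair within $H$ forces this constant to be zero. So the right side is a norm of $\bd$. Since $f(\bar\bu+\bd)=f(\bar\bu)+f'(\bar\bu,\bd)+O(\|\bd\|^2)$, the point $\bar\bu$ is a strict local minimum of $f$.

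For the asymmetric loss and a direction $(\bd,\be)$, inequality~\eqref{sharp} holds with $|d_i\bar u_j+\bar u_ie_j|$ on the right. The bipartite graph of $E$ is connected, so the right side vanishes only on the multiples of $(\bar\bu,-\bar\bu)$. It is thus a norm on the subspace $d_1=0$. Every pair near $(\bar\bu,\bar\bu)$ can be rescaled to a nearby pair with $d_1=0$ without changing the loss. Hence $(\bar\bu,\bar\bu)$ is a local minimum of the loss. In both cases, adding non-negative terms that vanish at the point preserves the conclusion.

\vspace{1mm}
\noindent\emph{Step 5: Global minimality of $\bu^*$.} Let $\bu$ minimize $f$ over $[0,1]^n$. It is nonzero by~\eqref{origin} and weakly stationary by Lemma~\ref{l:stat}. Lemma~\ref{l:floor} with $b=1$ gives $u_{\min}\ge\kappa^{-2}$. So $(\bu+\bu^*)/2\in[\ep',1]^n$, and Lemma~\ref{l:mid} gives $\bu=\bu^*$. In particular, $f(\bar\bu)>f(\bu^*)$. The regularizers and the balancing term vanish at the truth, so the local minima in Step 4 are spurious.\hfill$\blacksquare$

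\begin{corollary}\label{c:false}
For every $\kappa>1$ and $K>0$, there is an instance with the properties in Theorem~\ref{t:lower} such that $\delta(G)>K\Delta(B)$. In particular, Theorems 8 and 9 of~\cite{fs} do not hold as stated, even if $48\kappa^4/c^2$ is replaced by an arbitrary function of $\kappa$ and $c$.
\end{corollary}
\begin{proof}
Take $\rho=1/2$ and $\alpha=1/(2K+2)$. Lemma~\ref{l:facts} shows that $\Gamma_{1/\kappa^2}<0$. The resulting instance has $\delta(G)>n/2>K\Delta(B)$ and admits $c=1/(2\kappa^2)$. Because $\delta(G)>n/2$, the graph of $G$ is connected and non-bipartite, and its row--column bipartite graph is connected.
\end{proof}

\begin{remark}
The exponent four is also necessary when $c$ is close to one. Let $\kappa\ge2$, $\ep=\kappa^{-2}$, $\rho=1/4$, $\alpha=2\kappa^{-4}$ and $s=\sigma\le3/8$. Use the construction of Step 2, but leave the observed pairs within $L$ uncorrupted. All measurements now lie in $[\kappa^{-2},1]$. The limits in~\eqref{limits} become
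\[
\frac{\ep(1-s-\rho)}{s}\in(0,\tfrac12],\qquad-\frac{\ep^2(1-s)(1-s-\rho)}{\alpha s}\in[-\tfrac34,0),
\]
so $\bar\bu$ is again a strict local minimum for large $n$. It is spurious, since
\[
f(\bar\bu)-f(\bu^*)=n^2\bep\,[\ep(1-s)(1-s-\rho)-\alpha s]+O(n)
\]
and the bracket is at least $3\ep/64$.
\end{remark}

\section{Extension to General Measurement Graphs}\label{sec:sparse}

We now show that a spectral gap restores a deterministic guarantee, with the regularizer used in~\cite{fs}. Consider the symmetric case, and assume that every row has an observed entry. The \textbf{corruption rate} of an instance is the maximum, over the rows, of the number of bad entries divided by the number of observed entries.

\begin{theorem}\label{t:sparse}
Let $0\le\mu<1$ and $\theta^*=(1-\mu)/(\kappa^2+\mu\kappa^4)$. The following statements hold:
\begin{itemize}
\item[1.] If $\mu(\Omega)\le\mu$, the corruption rate is at most $\theta^*/1000$, and $\lambda\ge n/2$, then $\bu^*$ is the only local minimum and the only nonzero D-min-stationary point of~\eqref{sn};
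\item[2.] For every $\theta$ with $2\theta^*<\theta\le1$, there is an instance with $\mu(\Omega)\le\mu$ and corruption rate at most $\theta$ that has the four properties in Theorem~\ref{t:lower}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:sparse}.
\end{proof}

\begin{remark}
The probabilistic guarantees for noisy data in~\cite{fs} are deduced from the deterministic ones. In the symmetric case, Theorem~\ref{t:sparse} recovers their conclusion of a benign landscape, up to constants. Indeed, if pairs are observed independently with probability $p\ge C\log n/n$ for a large constant $C$, then $\mu(\Omega)=O(\sqrt{\log n/(np)})$ with probability tending to one~\cite{oliveira}. At the sampling rate $p\ge C\kappa^4\log n/n$ of~\cite{fs}, a corruption rate of order $\kappa^{-2}$ is therefore admissible, even if the corrupted positions are chosen after $\Omega$ is revealed.
\end{remark}

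\section{Discussions on the Role of the Formulation}\label{sec:gap}

The point $\bar\bu$ has condition number $\kappa^2$, while $\bu^*$ has condition number $\kappa$. The next proposition shows that this accounts for the entire difference between a benign landscape and local optimality of the truth.

\begin{proposition}\label{p:gap}
The following statements hold for symmetric instances of type $(\alpha,\rho,\kappa)$:
\begin{itemize}
\item[1.] If $\Gamma_{1/\kappa}>0$, then $\bu^*$ is always a strict local minimum of $f$, and it is the only D-min-stationary point of $f$ over $[1/\kappa,1]^n$;
\item[2.] If $\Gamma_{1/\kappa}<0$, then for some instance $\bu^*$ is not a local minimum of $f$ over $[1/\kappa,1]^n$.
\end{itemize}
\end{proposition}
\begin{proof}
In the first case, $\Gamma_\ep>0$ for some $\ep<1/\kappa$, so Lemma~\ref{l:mid} applies to every $\bu\neq\bu^*$ near $\bu^*$. Uniqueness of the stationary point follows from Lemmas~\ref{l:stat},~\ref{l:sign} and~\ref{l:cut}.

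In the second case, carry out Step 1 and build the pattern of Step 2 in the proof of Theorem~\ref{t:lower} with $\ep=1/\kappa$, omitting the condition on $\ep'$. Let $\bu^*$ equal $1$ on $H$ and $\ep$ on $L$. Give the bad entries the value $1/2$ within $H$ and $1$ within $L$. The direction $\bd$ that equals $-\bu^*$ on $H$ and $\bu^*$ on $L$ is feasible, and for large $n$,
\[
f'(\bu^*,\bd)=2|H|(|H|-k'-2k)+2\ep^2|L|(|L|-k'-2k)=2n^2Q_\ep(s)+O(n)<0.\qedhere
\]
\end{proof}

For example, with $\kappa=10$ and no missing entries, the truth stays a local minimum up to $\alpha=10/121\approx8.3\%$, whereas spurious minima appear beyond $\alpha=100/101^2\approx0.98\%$. If $\kappa$ is known, the constraint $u_i\ge1/\kappa$ closes this gap completely.

These limits belong to the formulation, and not to the recovery problem itself. If $g<1/2$, then $\Gamma_\ep>0$ for $\ep$ close to one. The integral in the proof of Lemma~\ref{l:mid}, with unit weights, then shows that $\log\bu^*$ uniquely minimizes $\sum_\Omega|x_i+x_j-\log X_{ij}|$, after non-positive measurements are replaced by $1$. This is an additive $\ell_1$ fit of the kind studied in~\cite{td}, and it succeeds for every $\kappa$.

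\section{Conclusion}

We found the exact boundary at which adversarial errors and erasures create spurious local minima in non-negative rank-1 RPCA. The factor $\kappa^4$ in~\cite{fs} improves to $\kappa^2$ under full observation and is optimal once a fixed fraction of the entries may be missing. A degree condition alone is insufficient, and a spectral gap repairs it. Several questions remain. We have not treated the boundary case $\Gamma_{1/\kappa^2}=0$, and the asymmetric guarantee is proved without the balancing term. For the particular weight $\lambda=n/2$, our bounds place the threshold between its values at $7\kappa/3$ and at $\kappa$. Finally, the constants in Theorem~\ref{t:sparse} are not sharp, and its lower bound uses dense graphs.

\begin{thebibliography}{99}
\bibitem{candes} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{Journal of the ACM}, vol.~58, no.~3, 2011.
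\bibitem{fs} S.~Fattahi and S.~Sojoudi, ``Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis,'' \emph{Journal of Machine Learning Research}, vol.~21, no.~59, 2020. arXiv:1812.11466.
\bibitem{mo} Q.~Ma and A.~Olshevsky, ``Adversarial crowdsourcing through robust rank-one matrix completion,'' in \emph{NeurIPS}, 2020.
\bibitem{josz} C.~Josz, Y.~Ouyang, R.~Y. Zhang, J.~Lavaei, and S.~Sojoudi, ``A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization,'' in \emph{NeurIPS}, 2018.
\bibitem{jl} C.~Josz and L.~Lai, ``Nonsmooth rank-one matrix factorization landscape,'' \emph{Optimization Letters}, vol.~16, no.~6, 2022.
\bibitem{cll} Z.~Cai, L.~Lai, and T.~Li, ``Global convergence of the subgradient method for robust signal recovery,'' arXiv:2601.10062, 2026.
\bibitem{glm} P.~Gong, L.~Lai, and J.~Ma, ``Certifying optimality in nonconvex robust PCA,'' arXiv:2601.21333, 2026.
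\bibitem{mf} J.~Ma and S.~Fattahi, ``Can learning be explained by local optimality in robust low-rank matrix recovery?'' arXiv:2302.10963, 2023.
\bibitem{zjsl} R.~Y. Zhang, C.~Josz, S.~Sojoudi, and J.~Lavaei, ``How much restricted isometry is needed in nonconvex matrix recovery?'' in \emph{NeurIPS}, 2018.
\bibitem{zsl} R.~Y. Zhang, S.~Sojoudi, and J.~Lavaei, ``Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery,'' \emph{Journal of Machine Learning Research}, vol.~20, 2019.
\bibitem{zhang} R.~Y. Zhang, ``Nonnegative low-rank matrix recovery can have spurious local minima,'' arXiv:2505.03717, 2025.
\bibitem{cspw} V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM Journal on Optimization}, vol.~21, no.~2, 2011.
\bibitem{cjsc} Y.~Chen, A.~Jalali, S.~Sanghavi, and C.~Caramanis, ``Low-rank matrix recovery from errors and erasures,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~7, 2013.
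\bibitem{td} W.~Terbeck and P.~L. Davies, ``Interactions and outliers in the two-way analysis of variance,'' \emph{Annals of Statistics}, vol.~26, no.~4, 1998.
\bibitem{trevisan} L.~Trevisan, ``Max cut and the smallest eigenvalue,'' \emph{SIAM Journal on Computing}, vol.~41, no.~6, 2012.
\bibitem{oliveira} R.~I. Oliveira, ``Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges,'' arXiv:0911.0600, 2009.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:stat}}\label{a:stat}

The directional derivative of the loss at $(\bu,\bv)$ along $(\bd,\be)$ is
\[
\max_Z\ \bd^\top Z\bv+\be^\top Z^\top\bu,
\]
where $Z$ ranges over the compact convex set of sign matrices. Let $\mathcal{D}$ be the box of directions in which each $d_i$ lies between $0$ and $u_i^*-u_i$, and each $e_j$ lies between $0$ and $v_j^*-v_j$. These directions are feasible and do not increase the regularizer. At a D-min-stationary point, the displayed maximum is therefore non-negative on $\mathcal{D}$. By the minimax theorem, a single $Z$ makes the bilinear expression non-negative on all of $\mathcal{D}$. Varying one coordinate at a time gives~\eqref{weak}. In the symmetric case, the same argument applies to $f'(\bu,\bd)=\max_Z2\bd^\top Z\bu$, where $Z$ ranges over the symmetric sign matrices.

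For Statement 2, suppose that the largest entry of the point is $x>1$. The derivative in the direction that decreases this entry is at most $2nx-4\lambda(x-1)^3$. Hence $\lambda\le nx/(2(x-1)^3)$. The right side is strictly decreasing in $x>1$, so $x\le b$. Finally, $7/3\le(4/3)^3$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{l:facts}}\label{a:facts}

For $s\in[0,1]$, the number $Q_\ep(s)$ has the sign of $h(s)-g$, where
\begin{equation}\label{h}
h(s)=\frac{s^2+\ep^2(1-s)^2}{s+\ep^2(1-s)}=\frac{2\ep}{(1+\ep)^2}+\frac{(1+\ep^2)(s-\tau)^2}{s+\ep^2(1-s)} .
\end{equation}
The function $h$ has its minimum at $\tau$ and is strictly increasing on $[\tau,1]$. Thus $\Gamma_\ep\ge0$ implies $Q_\ep\ge0$ on $[\sigma,1]$. In particular, $Q_\ep(\sigma)\ge0$, that is,
\begin{equation}\label{qsigma}
\alpha\sigma\le\ep^2(1-\sigma)(1-2\sigma-\alpha).
\end{equation}
This forces $\sigma<1/2$. Since also $\tau<1/2$, we get $g\le h(\max\{\sigma,\tau\})<h(1/2)=1/2$.

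Put $e=1-2\sigma>0$. Since $\sigma\ge\alpha$, we have $\sigma/(1-\sigma)=\sigma/(\sigma+e)\ge\alpha/(\alpha+e)$. Then~\eqref{qsigma} yields $\alpha^2\le\ep^2(e^2-\alpha^2)$, so $\alpha<\ep e$.

Finally, let $\ep<\ep'<1$ and $s'=\max\{\sigma,\ep'/(1+\ep')\}<1/2$. Then $(1-s')(1-s'-g)>0$, and hence $\Gamma_{\ep'}=Q_{\ep'}(s')>Q_\ep(s')\ge0$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{l:cut}}\label{a:cut}

Define
\[
\psi(t)=\max\{t,\sigma\}-g,\qquad\gamma(s,t)=\min\{s,t\}\,\psi(\max\{s,t\}).
\]
The function $\psi$ is non-decreasing and equals $-\alpha$ on $[0,\sigma]$. Among any $tn$ entries of a row, at least $\max\{t-\sigma,0\}n$ are good and at most $\alpha n$ are bad. The corresponding entries of $M$ therefore sum to at least $n\psi(t)$. The same reasoning applies to columns. Consequently, if $|I|=sm$ and $|J|=tn$, then
\begin{equation}\label{rect}
\frac1{mn}\sum_{I\times J}M_{ij}\ge\max\{s\psi(t),\,t\psi(s)\}\ge\gamma(s,t).
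\end{equation}

We will prove that if $\Gamma_\ep\ge0$, then all weighted cut sums of \emph{any} real matrix satisfying~\eqref{rect} are non-negative. This implies the lemma. Indeed, choose $\eta>0$ small enough that $\Gamma_\ep(\alpha+\eta,\rho)\ge0$. Replacing $\alpha$ by $\alpha+\eta$ lowers $\psi$ by at least $\eta$, so $M-\eta\one\one^\top$ satisfies~\eqref{rect} for the new parameters. Each cut sum of $M$ is then at least $\eta\sum_{C(I,J)}u_iv_j$.

\vspace{2mm}
\noindent{\bf Step 1: One rectangle.} A cut sum is bilinear in $(\bu,\bv)$, so we may assume that all weights are $\ep$ or $1$. Consider a rectangle whose sides have normalized lengths $p\le q$. Let $a\le p$ and $c\le q$ be the normalized numbers of indices of weight $1$ on the two sides. Write each weight as $\ep$ plus $\bep$ times an indicator. By~\eqref{rect}, the weighted sum over the rectangle, divided by $mn$, is at least
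\[
\ep^2p\psi(q)+\ep\bep\,a\psi(q)+\ep\bep\,\gamma(p,c)+\bep^2\gamma(a,c).
\]
We minimize this expression over real $a$ and $c$. It is non-decreasing in $c$ for $c\ge p$, so we may take $c\le p$, and then $\gamma(p,c)=c\psi(p)$. If $a>c$, exchanging $a$ and $c$ does not increase it, because $\psi(p)\le\psi(q)$. For $a\in[0,c]$ it is affine in $a$, so we may take $a=c$ or $a=0$. When $a=0$ it is affine in $c$, so we may take $c=0$ or $c=p$. The expression is therefore at least
\begin{equation}
\Phi(p,q)=\min\Big\{\ep K_p(p,q),\ \min_{0\le a\le p}K_a(p,q)\Big\},
\end{equation}
where
\[
K_a(p,q)=\ep^2p\psi(q)+\ep\bep\,a\big(\psi(p)+\psi(q)\big)+\bep^2a\psi(a),\qquad K_p(p,q)=p\big(\bep\psi(p)+\ep\psi(q)\big).
\]
Here $K_a$ corresponds to $c=a$, and $\ep K_p$ corresponds to $(a,c)=(0,p)$.

Call $(p,q)$ \emph{flat} if $\Phi(p,q)=\min\{K_p,\ep K_p\}$. The function $K_a$ is affine in $a$ on $[0,\min\{p,\sigma\}]$, which has two consequences:
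\begin{itemize}
\item[-] If $p\le\sigma$, then $(p,q)$ is flat, since $K_0\ge\ep K_p$. In this range, $\Phi(p,q)$ is linear in $p$.
\item[-] If $p\ge\sigma$, the minimum over $a$ can be restricted to $\{0\}\cup[\sigma,p]$.
\end{itemize}

If $I\times J$ has sides $p\le1-r$, then $I^c\times J^c$ has sides $r\le1-p$. It remains to show that the continuous symmetric function
\[
F(p,r)=\Phi(p,1-r)+\Phi(r,1-p)
\]
is non-negative on the triangle $p,r\ge0$, $p+r\le1$. We use Lemma~\ref{l:facts} throughout; in particular, $\sigma<g<1/2$.

\vspace{2mm}
\noindent{\bf Step 2: The sides $p=0$ and $r=0$.} Since $\psi\ge-\alpha$ and $a\le\ep p+\bep a$,
\[
K_a(p,1)\ge(\ep p+\bep a)\big(\ep\psi(1)-\bep\alpha\big)=(\ep p+\bep a)\big(\ep(1-\sigma)-\alpha\big)\ge0 .
\]
Hence $F(p,0)=\Phi(p,1)\ge0$, and likewise $F(0,r)\ge0$.

\vspace{2mm}
\noindent{\bf Step 3: The side $p+r=1$.} Here $F=\Phi(p,p)+\Phi(r,r)$. The number $\ep K_p(p,p)=\ep p\psi(p)$ lies between $K_0(p,p)$ and $K_p(p,p)$, so $\Phi(p,p)=\min_aK_a(p,p)$.

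Suppose first that $p<\sigma$, and put $r_0=1-\sigma<r$. Then $\Phi(p,p)=-\alpha p\ge\Phi(\sigma,\sigma)$. Also, $K_a(r,r)\ge K_{\min\{a,r_0\}}(r_0,r_0)$ term by term, because $\psi(r_0)>0$. Thus $F(p,r)\ge F(\sigma,r_0)$. By symmetry, we may assume from now on that $p,r\ge\sigma$.

Write $F=K_a(p,p)+K_{a'}(r,r)$, where each of $a,a'$ is zero or at least $\sigma$. By symmetry, let $a\ge a'$. Put
\[
U=\ep p+\bep a,\qquad U'=\ep r+\bep a',\qquad\chi(x)=x^2-g(1+\ep)x .
\]
Expanding gives $K_a(p,p)=\chi(U)+g\ep p$, and so
\begin{equation}\label{chi}
F=\chi(U)+\chi(U')+g\ep,\qquad Q_\ep(s)=\chi(s)+\chi(\ep(1-s))+g\ep .
\end{equation}
If $\sigma\le\tau$, then $g\le2\ep/(1+\ep)^2$ by~\eqref{h}. Minimizing $\chi$ over $\mathbb{R}$ gives $F\ge g\ep-g^2(1+\ep)^2/2\ge0$. If $\sigma>\tau$, equivalently $\sigma>\ep(1-\sigma)$, there are three cases:
\begin{itemize}
\item[1.] $a=a'=0$. Then $F=\ep^2(p^2+r^2-g)\ge\ep^2(1/2-g)>0$.
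\item[2.] $a\ge\sigma$ and $a'=0$. Then $U+U'=a+\ep(1-a)$ and $U\ge a>\ep(1-a)$. Convexity of $\chi$ and~\eqref{chi} give $F\ge Q_\ep(a)\ge0$.
\item[3.] $a,a'\ge\sigma$. Then $U,U'\ge\sigma$. From~\eqref{qsigma} and $\ep(1-\sigma)<\sigma$, we get $\alpha\le\ep(1-\sigma-g)$, which is equivalent to $g(1+\ep)\le\sigma+\ep(1-\sigma)$. So the minimizer of $\chi$ is at most the midpoint of $\ep(1-\sigma)$ and $\sigma$. It follows that $\chi(U),\chi(U')\ge\chi(\sigma)\ge\chi(\ep(1-\sigma))$, and $F\ge Q_\ep(\sigma)\ge0$.
\end{itemize}

\vspace{2mm}
\noindent{\bf Step 4: Structure of an interior minimizer.} Suppose that $\min F<0$. Among the minimizers, choose $(p,r)$ with $p+r$ largest. By Steps 2 and 3, it is in the interior of the triangle. No affine function can dominate $F(\cdot,r)$ near $p$ and agree with it at $p$. Indeed, minimality would force that function to be constant, and then $p$ could be increased.

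Each candidate in the minimum defining $\Phi(r,1-p)$ is affine in $p$ as long as $1-p>\sigma$. If $p<\sigma$, then $1-p>\sigma$ and $\Phi(\cdot,1-r)$ is linear near $p$, so such an affine function would exist. Hence $p\ge\sigma$, and likewise $r\ge\sigma$. In particular, $1-p>r\ge\sigma$.

If $(p,1-r)$ were not flat, then $p>\sigma$ and $\Phi(p,1-r)=K_a(p,1-r)$ for some $a<p$. Near $p$, the function $K_a(\cdot,1-r)$ is affine and dominates $\Phi(\cdot,1-r)$. This gives the same contradiction. Hence $(p,1-r)$ is flat, and likewise $(r,1-p)$ is flat.

\vspace{2mm}
\noindent{\bf Step 5: Two flat rectangles.} By symmetry, let $\sigma\le r\le p$. We show that $Q_\ep(r)<0$, contradicting Lemma~\ref{l:facts}. Put
\[
d=p-r\ge0,\qquad\nu=\ep(1-p-r)>0,\qquad Y=g-r-\nu .
\]
Then $K_r(r,1-p)=-rY$ and $K_p(p,1-r)=p(d-Y)$. Since both pairs are flat and $F(p,r)<0$,
\begin{equation}\label{Y}
Y>0\qquad\text{and}\qquad\ep p(d-Y)<rY .
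\end{equation}
Moreover, $Y+\nu=g-r\le\alpha\le r$. We obtain
\begin{align*}
Q_\ep(r)&=-r(Y+\nu)+(\ep p+\nu)\big(\ep(d-Y)+\bep\nu\big)\\
&<-\bep rY+\nu\big[-r+\ep\bep p+\ep(d-Y)+\bep\nu\big]\\
&\le\nu\big[-\ep^2r+(2-\ep)(\ep d-Y)\big].
\end{align*}
The second line uses~\eqref{Y}. The third uses $r\ge\nu$ in the first term, and $\nu\le r-Y$ and $p=r+d$ inside the bracket. By~\eqref{Y} again, $Y>\ep pd/(r+\ep p)$, so
\[
\ep d-Y<\frac{\ep d(\ep r-\bep d)}{r+\ep p}.
\]
Substituting this bound gives
\[
Q_\ep(r)<-\frac{\ep\nu}{r+\ep p}\Big[\ep(1+\ep)r^2-2\ep\bep\,rd+(2-\ep)\bep\,d^2\Big]\le-\frac{\ep\bep\nu}{r+\ep p}\,(d-\ep r)^2\le0 .
\]
This contradiction proves that $F\ge0$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{l:floor}}\label{a:floor}

Let $I=\{i:u_i<\ep b\}$ and $J=\{j:v_j<\ep b\}$, and suppose that they are not both empty. After transposing if necessary, we may assume that $z=|I|/m\ge|J|/n$ and $\bv\ne0$. (If one factor is zero, we call that factor $\bu$.) Then $z>0$. Put $\xi_j=\frac1m\sum_{i\in I}M_{ij}$. Since $\ep b=1/(b\kappa^2)$, Lemma~\ref{l:sign} gives
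\begin{equation}\label{dead}
\sum_j\xi_jv_j\le0 .
\end{equation}
With $\psi$ as in Appendix~\ref{a:cut}, every $\xi_j$ is at least $\psi(z)$. Hence $\psi(z)\le0$ and $z\le g<1/2$.

Let $N=\{j:\xi_j<0\}$. We use $v_j\le b$ on $N$, $v_j\ge\ep b$ on $J^c\setminus N$, and $v_j\ge0$ elsewhere. This gives
\[
\frac1{nb}\sum_j\xi_jv_j\ge\frac\ep n\sum_{j\in J^c\cup N}\xi_j+\frac\bep n\sum_{j\in N}\xi_j\ge\ep z\psi(1-z)+\bep z\psi(z).
\]
The last inequality follows from~\eqref{rect}, because $|J^c\cup N|\ge(1-z)n$ and because $\psi(z)\le0$ implies $\gamma(z,t)\ge z\psi(z)$ for all $t\in[0,1]$. On $[0,1/2]$, the function
\[
\ep\psi(1-z)+\bep\psi(z)=\ep(1-z)+\bep\max\{z,\sigma\}-g
\]
attains its minimum at $z=\sigma$ or $z=1/2$. Its values there are $\ep(1-2\sigma)-\alpha$ and $1/2-g$. Both are positive by~\eqref{slack}, contradicting~\eqref{dead}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:sparse}}\label{a:sparse}

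\noindent{\bf Statement 1:} Let $\theta$ be the corruption rate, $b=7/3$ and $\ep=(b\kappa)^{-2}$. Since $32b^4<1000$,
\begin{equation}\label{theta}
\theta<\frac{(1-\mu)\ep^2}{32(\ep+\mu)}\le\frac{(1-\mu)\ep}{32}.
\end{equation}
Define $\mathcal{E}(\bx,\by)=|\Omega|^{-1}\sum_{(i,j)\in\Omega}x_iy_j$ and $\pi(\bx)=\mathcal{E}(\bx,\one)$. Thus $\pi$ is the mean under the distribution proportional to the degrees. For a set $A$, write $\bx_A$ for $\bx$ with its entries outside $A$ set to zero, and put $\pi(A)=\pi(\one_A)$. The spectral theorem for the random walk gives
\begin{equation}\label{mix}
|\mathcal{E}(\bx,\by)-\pi(\bx)\pi(\by)|\le\mu\sqrt{\mathrm{Var}_\pi(\bx)\,\mathrm{Var}_\pi(\by)} .
\end{equation}
Let $\bu\ne0$ be D-min-stationary. By Lemma~\ref{l:stat}, it is weakly stationary and $\bw=\bu/b\in[0,1]^n$.

\vspace{1mm}
\noindent\emph{Step 1: All entries of $\bw$ are at least $\ep$.} Suppose that $A=\{i:w_i<\ep\}$ is non-empty. Lemma~\ref{l:sign} gives $(M\bw)_i\le0$ for $i\in A$. Hence the fraction of the neighbors of such an $i$ that lie outside $A$ is at most $\theta/\ep+\theta\le(1-\mu)/16$. On the other hand,~\eqref{mix} gives $\mathcal{E}(\one_A,\one_{A^c})\ge(1-\mu)\pi(A)\pi(A^c)$. Therefore $\pi(A)\ge15/16$, and
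\[
\mathcal{E}(\one_A,\bw)\ge\tfrac{15}{16}\pi(\bw_A)+\tfrac{15}{16}\ep(1-\mu)\pi(A^c)\ge\tfrac{15}{16}\ep(1-\mu)\pi(\bw).
\]
By~\eqref{theta}, we reach the contradiction $0\ge|\Omega|^{-1}\one_A^\top M\bw\ge\mathcal{E}(\one_A,\bw)-2\theta\pi(\bw)>0$.

\vspace{1mm}
\noindent\emph{Step 2: The point $\bu$ equals $\bu^*$.} Otherwise, Lemma~\ref{l:sign} yields a non-empty cut with non-positive weighted sum such that $T_1=I$ and $T_2=J^c$ are disjoint. Put $T=T_1\cup T_2$, $t=\pi(T)>0$ and $\omega=\pi(\bw_T)\in(0,t]$. By symmetry of $\Omega$, the observed entries in the cut have normalized weight
\[
W=\mathcal{E}(\bw_{T_1},\bw_{T_2^c})+\mathcal{E}(\bw_{T_2},\bw_{T_1^c}).
\]
The bad entries contribute at most $\theta\omega$ to $W$. As the cut sum is non-positive, $W\le2\theta\omega$. We contradict~\eqref{theta} by proving that
\begin{equation}\label{W}
W\ge\frac{(1-\mu)\ep^2}{16(\ep+\mu)}\,\omega .
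\end{equation}

With $\by=\one_{T_1}-\one_{T_2}$, inequality~\eqref{mix} gives $-\mu t\le\mathcal{E}(\by,\by)\le t-4\mathcal{E}(\one_{T_1},\one_{T_2})$. Hence
\[
W\ge\ep^2\big(t-2\mathcal{E}(\one_{T_1},\one_{T_2})\big)\ge\ep^2(1-\mu)t/2 .
\]
This proves~\eqref{W} if $\omega\le8(\ep+\mu)t$. Otherwise, $\mu<1/8$. Since $W$ is symmetric in $T_1$ and $T_2$, we may assume that $\omega_1=\pi(\bw_{T_1})\ge\omega/2>4(\ep+\mu)t$. Note that $\mathrm{Var}_\pi(\bw_{T_1})\le\omega_1$. There are two cases:
\begin{itemize}
\item[1.] If $t\le1/2$, then $\mathcal{E}(\bw_{T_1},\one_{T_2})\le\omega_1t+\mu\sqrt{\omega_1t}\le\omega_1(1+\sqrt\mu)/2\le3\omega_1/4$. So $W\ge\ep\,\mathcal{E}(\bw_{T_1},\one_{T_2^c})\ge\ep\omega_1/4\ge\ep\omega/8$.
\item[2.] If $t>1/2$, then $\omega_1>2(\ep+\mu)$. So $W\ge\mathcal{E}(\bw_{T_1},\bw_{T_1})\ge\omega_1(\omega_1-\mu)\ge\ep\omega$.
\end{itemize}
Both bounds imply~\eqref{W}. Thus $\bu=\bu^*$. A global minimum exists by coercivity, and the origin is not a local minimum by~\eqref{origin}. This proves Statement 1.

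\vspace{2mm}
\noindent{\bf Statement 2:} Set $\ep=\kappa^{-2}$, $\rho=\mu/(1+\mu)$ and $\alpha=\theta(1-\rho)$. Suppose that $\Gamma_\ep\ge0$. Then~\eqref{slack} and~\eqref{qsigma} give
\[
\alpha\ep\le\ep^2(1-2\rho),\qquad\alpha\mu=\frac{\alpha\rho}{1-\rho}\le\ep^2(1-2\rho).
\]
Adding these inequalities and dividing by $1-\rho$ yields $\theta(\ep+\mu)\le2\ep^2(1-\mu)$. This says that $\theta\le2\theta^*$, contrary to the assumption. Hence $\Gamma_\ep<0$, and Theorem~\ref{t:lower} applies.

The resulting instance has corruption rate at most $\alpha/(1-\rho)=\theta$. Its adjacency matrix is $\one\one^\top$ minus a symmetric $0$--$1$ matrix with all row sums equal to some $k'\le\rho n$. The eigenvalues on the orthogonal complement of $\one$ are therefore at most $k'$ in absolute value, and $\mu(\Omega)\le k'/(n-k')\le\rho/(1-\rho)=\mu$.\hfill$\blacksquare$

\end{document}
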